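# Exact Steady States in Episodic Reinforcement Learning without Knowing the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may idle between the episodes of a task. We construct one idling rule, which is told nothing about the task, under which every non-idle step after a deterministic burn-in has *exactly* the steady-state distribution. Suppose that no episode is longer than $H$, which the rule does not know, and that each step after the burn-in may be idle with probability at most $\delta$. The burn-in is then $H/\delta+O(H\log(1/\delta))$. We prove that the leading term is optimal, including its constant, whereas a rule that knows $H$ needs only $\Theta(H\log(1/\delta))$. When episode lengths are unbounded, the same rule matches the best rule designed for the task, on every task and at every time, up to factors in time and error that depend only on $\delta$. The rule runs in expected polynomial time per step.

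## 1 Introduction

Many reinforcement learning (RL) algorithms update a policy from a few time steps of parallel rollouts [12]. Huang [1] gave this practice a foundation in episodic tasks. He showed that the endless repetition of episodes has a unique steady state, and that the policy gradient is an expectation under it. Once a rollout is in steady state, each further step is therefore a valid sample.

The difficulty is to get there, since an episodic rollout can oscillate forever. Huang's remedy, *recursive perturbation*, holds the agent in a null state for a geometric time between episodes. Tuned to the average episode length, it gave approximate convergence after three average episodes in his experiments. He proposed mixing-time analysis as future work.

This leaves a basic question. What is the best that *any* perturbation can do, and how much must it know about the task? The knowledge matters because episode lengths change greatly during learning [1, Section 6.1]. Existing methods all use some. Recursive perturbation uses the mean length, and staggered resets use the horizon [3]. Exact samplers for regenerative processes use information on the tail of the length, such as an upper bound. Without such information, no procedure can halt with an exact sample [2].

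We show that the steady state can nevertheless be reached exactly, and then maintained, with no such information. Section 3 models a general perturbation as an *idling rule* and identifies an error that no rule can avoid. Section 4 constructs a single rule that matches this error, up to constants, on all tasks at all times. On every task with bounded episodes, its error is zero from a deterministic time on.

Conceptually, we determine the price of exactness. The burn-in time multiplied by the idle probability must be asymptotically at least the horizon, and our rule attains this bound as the idle probability tends to zero. Knowing the horizon improves the dependence on idle probability exponentially (Section 5).

Algorithmically, the rule makes the mean of the one-step policy gradient estimator an exact multiple of the gradient. It can be implemented without approximation (Section 6).

## 2 Preliminaries

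**Episodic learning process.** A *task* is an episodic learning process [1, Definition 1] together with a fixed policy $\pi$. An episode $\xi$ consists of states $\xi_0,\dots,\xi_{T-1}$, of which only the last is terminal, and the actions taken in them. We use just two properties: episodes are i.i.d., and $\mu=\mathbb E[T]$ is finite. A task *has horizon $H$* if $T\le H$ almost surely.

**Steady state.** Define a distribution on pairs of an episode $\xi$ and an *age* $r$ by
$$\bar\rho(\xi,r)=\mathbb P[\xi]/\mu,\qquad 0\le r<T(\xi).$$
Under $\bar\rho$, the state $\xi_r$ has the steady-state distribution $\rho_\pi$ [1, Theorem 4]. For an integer $h\ge0$, the steady-state mass of ages at least $h$ is
$$\tau(h)=\mathbb E[(T-h)^+]/\mu .$$

**Two published tools.** The first is needed only for implementation, and the second only for one lower bound.

**Proposition 1** ([8]). *Given $\epsilon>0$ and a coin of unknown bias $p$ with $2p\le1-\epsilon$, one can flip a coin of bias exactly $2p$ using $O(1/\epsilon)$ flips in expectation.*

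**Proposition 2** (Chebyshev; see [13]). *A polynomial of degree at most $d$ that is bounded in absolute value by $\delta$ on $[0,1]$ is bounded by $\delta(3+\sqrt8)^d\le\delta 6^d$ at $-1$.*

## 3 Modeling perturbation with idling rules

**Definition 1.** At each time $t=0,1,\dots$ at which no episode is in progress, an **idling rule** either starts a fresh episode or spends the step in the null state. It may use the clock, everything observed so far, and private randomness. An episode started at time $t$ occupies times $t,\dots,t+T-1$ and cannot be interrupted.

Both perturbations of [1] are idling rules. Let $Z_t$ be the episode in progress at time $t$ together with its age, or null if the step is idle. Let $u_t$ be the probability that an episode starts at time $t$, with $u_t=0$ for $t<0$. Then
$$\mathbb P[Z_t=(\xi,r)]=u_{t-r}\,\mathbb P[\xi],\qquad 0\le r<T(\xi).\tag{1}$$

We write $\mathrm{idle}(t)=\mathbb P[Z_t=\text{null}]$. We write $\mathrm{err}(t)$ for the total variation distance between $\bar\rho$ and the law of $Z_t$ given that it is not null. If $\mathrm{idle}(t)=1$, we set $\mathrm{err}(t)=1$.

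This error bounds the distance from $\rho_\pi$ of the state seen at a non-idle step. By (1), the two are equal whenever the state reveals the age. Also by (1), $\mathrm{err}(t)=0$ exactly when $u_{t-r}$ has one positive value for all possible ages $r$.

**Proposition 3.** *On every task, every rule has $\mathrm{err}(t)\ge\tau(t+1)$, even if it is designed for that task.*

*Proof.* The age at time $t$ is at most $t$. ∎

In particular, no fixed multiple of the average episode length suffices for all tasks. If $T=N+1$ with probability $1/N$ and $T=1$ otherwise, then $\mu=2$, yet $\tau(h)\ge1/4$ for all $h\le N/2$.

If only one prescribed time $t$ matters, exactness is easy. Wait a uniform time in $\{0,\dots,t\}$, then start episodes back to back for $t/2$ steps and stop. This makes $u$ constant on $[t/2,t]$. The data collection scheme of [1] asks for more: one rollout that is valid at *every* later step, with little idling.

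Our rule remembers only the **record** $n=\{T_1,\dots,T_m\}$, the multiset of completed episode lengths. We write $m$, $S$ and $L$ for its size, sum and maximum, all zero for the empty record. Let $n-i$ be $n$ with entry $i$ deleted, let $\operatorname{avg}_i$ denote the average over entries, and put
$$(Kf)(n)=\operatorname{avg}_i f(n-i).$$
If $n_m$ is the record of the first $m$ episodes, exchangeability gives
$$\mathbb E[Kf(n_m)]=\mathbb E[f(n_{m-1})].\tag{2}$$

**Definition 2.** A **schedule** is a family $F_t(n)\in[0,1]$, $t\in\mathbb Z$, that is nondecreasing in $t$ and zero for $t<0$. Put $\bar F_t(\emptyset)=\mathbf 1\{t\ge0\}$, and for nonempty $n$ put
$$\bar F_t(n)=\operatorname{avg}_iF_{t-T_i}(n-i).$$
The schedule is **feasible** if $F\le\bar F$.

**Lemma 1.** *Let $F$ be feasible. Consider the rule that, when free at time $t$ with record $n$, starts an episode with probability*
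$$\frac{F_t(n)-F_{t-1}(n)}{\bar F_t(n)-F_{t-1}(n)}\qquad(0/0=0).\tag{3}$$
*On every task, this rule has $u_t=\sum_{m\ge0}\mathbb E[F_t(n_m)-F_{t-1}(n_m)]$.*

*Proof idea:* Given the record, the order of its entries is uniform, whatever the task. So $\bar F(n)$ and $F(n)$ are the distribution functions of the times at which the agent becomes free and starts again. See A.1. ∎

## 4 One rule brings every episodic task to its steady state

By Lemma 1 and (2), a schedule of the form $K\Psi_t-\Psi_t$ makes $u_t$ a telescoping sum. We take $\Psi_t$ to estimate the number of episodes still to be started by time $t$. Roughly, it is the working time left multiplied by an estimate of $1/\mu$.

The mean of this estimate must stop changing *exactly* once the record is long compared with the unknown horizon. The estimate must also be accurate on every record, however unlikely, because feasibility is a worst-case condition.

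Fix $\delta\in(0,1/2]$, the only input of the rule, and put
$$\Delta=\delta^2/6,\qquad v_0=1-\delta,\qquad v_1=v_0+3\Delta .$$
Let $k\ge10$ be the least integer with $\gamma:=32k^2e^{-k}\le\Delta^2/14$. Set $\kappa=2k+2$ and
$$c=\Big\lceil\frac{1+\delta\kappa}{1-v_1}\Big\rceil+1\ \le\ \frac1\delta+3k+6\ =\ \frac1\delta+O\Big(\log\frac1\delta\Big).$$

Call a record **balanced** if it is nonempty and $S\ge kL$. For nonempty $n$, let
$$\Lambda^*(n)=(m+1)\int_0^{1/L}\prod_{i=1}^m(1-T_iz)\,dz .$$
Put $\Lambda(\emptyset)=\Gamma(\emptyset)=0$. For nonempty $n$, define recursively $w(n)=\operatorname{avg}_iT_i\Lambda(n-i)$ and
$$(\Lambda,\Gamma)=\begin{cases}(K\Lambda,\ K\Gamma+w-1)&\text{at balanced records},\\(\Lambda^*,\ 0)&\text{at the others.}\end{cases}\tag{4}$$
Here $\Lambda$ estimates $1/\mu$, the difference $w-1$ measures its error, and $\Gamma$ accumulates that error.

**Lemma 2.** *Every nonempty record has $\frac{m+1}{2S}\le\Lambda\le2$ and $0\le\Gamma\le\gamma m$. Every balanced record has $1\le w\le1+\gamma$.*

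*Proof idea:* Integration by parts gives $K\Lambda^*=\Lambda^*$, up to a term exponentially small in $S/L$. A Lyapunov function shows that these terms do not accumulate over the scales of episode length. See A.2. ∎

Let $V$ be uniform on $[v_0,v_1]$, with mean $\bar v$. It plays the role of a random working pace slightly below one. Let $\chi(t,\sigma)=\mathbb E[(Vt-\sigma)^+]$.

Let $\psi$ equal $1$ to the left of $J=[v_0+\Delta,v_0+2\Delta]$ and $0$ to its right. On $J$, join these values by two parabolic arcs that meet at the midpoint and make $\psi$ continuously differentiable. Then $-2/\Delta\le\psi'\le0$, and $|\psi''|\le4/\Delta^2$ almost everywhere. For $t>0$, put
$$\Psi_t(n)=\Lambda(n)\,\chi(t,S)+\Gamma(n)\,\psi(S/t),\qquad A_t=K\Psi_t-\Psi_t .$$

**Definition 3.** The **universal rule** is the rule (3) for the schedule
$$F_t(n)=\begin{cases}0&\text{if }t-S<\delta\kappa L,\\ 1&\text{if }t-S\ge\delta\kappa L\text{ and }S\le v_0t,\\ A_t(n)&\text{otherwise.}\end{cases}\tag{5}$$

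**Lemma 3.** *The family (5) is a feasible schedule.*

*Proof idea:* The $\Lambda$-term satisfies the required inequalities because $\chi$ is convex, and the spread of $V$ leaves slack. By Lemma 2, the $\Gamma$-term fits within that slack. See A.3. ∎

**Theorem 1** (Exact steady state). *For every $H$ and every task with horizon $H$, the universal rule has*
$$\mathrm{err}(t)=0\quad\text{and}\quad\mathrm{idle}(t)\le\delta\qquad\text{for all }t\ge cH .$$

*Proof idea:* For large $t$, the sum in Lemma 1 telescopes to $\bar v\lim_m\mathbb E[\Lambda(n_m)]$, which does not depend on $t$. See A.4. ∎

**Theorem 2** (Optimality on every task). *For every task and every $t$, the universal rule has*
$$\mathrm{err}(t)\le21c\,\tau(\lfloor t/2c\rfloor),\qquad\mathrm{idle}(t)\le\delta+10c\,\tau(\lfloor t/2c\rfloor).$$
*Consequently, if any rule has error $\epsilon$ on a task at time $t$, then the universal rule has error at most $21c\,\epsilon$ on that task at all times from $2c(t+1)$ on.*

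*Proof idea:* The rule does not depend on the horizon, so Theorem 1 applies to every truncation of the task. We choose the truncation to suit $t$ and couple the two rollouts. See A.5. ∎

Theorem 2 assumes only that $\mu$ is finite. Periodic and heavy-tailed lengths are allowed.

## 5 Conceptual implications

The factor $1/\delta$ in these theorems cannot be reduced.

**Theorem 3** (Unknown horizon). *Suppose a single rule has $\mathrm{err}(t)=0$ and $\mathrm{idle}(t)\le\delta$ for all $t\ge f(H)$, for every $H$ and every task with horizon $H$, where $f$ is integer-valued. Then*
$$f(H)\ \ge\ \frac{H-1-f(1)}{\delta}-1 .$$
*In particular, $\liminf_{H\to\infty}f(H)/H\ge1/\delta$.*

*Proof idea:* Give length $H$ probability $q$ and length $1$ probability $1-q$. Exactness forces $u_t$ to be one polynomial in $q$ for all large $t$, so its degree stays bounded. This is possible only if the rule idles for $H-1$ steps even when it never sees a long episode. See A.6. ∎

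A rule that knows $H$ can spend these idle steps once, during its burn-in. A rule that does not must keep spending them, in preparation for ever larger horizons. The next theorem measures the difference. Its upper bound is a truncated form of the classical rejection sampler for bounded cycles [2].

**Theorem 4** (Known horizon). *Fix $H\ge2$ and consider the tasks with horizon $H$. Some rule has $\mathrm{err}(t)=0$ and $\mathrm{idle}(t)\le\delta$ on all of them for all $t\ge(\lceil\ln(1/\delta)\rceil+2)H$. No rule achieves both on all of them at a time $t<\lfloor H/2\rfloor(\log_6(1/\delta)-1)$.*

*Proof idea:* For the lower bound, $u_t$ is a low-degree polynomial that must approximate $1/\mu$. See A.7. ∎

| Episode lengths | Best possible guarantee | Attained by |
|---|---|---|
| Bounded, $H$ known | exact after $\Theta(H\log(1/\delta))$ steps | Theorem 4 |
| Bounded, $H$ unknown | exact after $(1+o(1))H/\delta$ steps | universal rule |
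| Finite mean only | error $\tau(t)$, up to constants in time and error | universal rule |

Table 1: What idling can achieve. The first two rows are for large $H$ and $\delta\to0$. The last is for fixed $\delta$.

Theorem 1 is consistent with the impossibility result of [2]. A very long episode can be too rare to have been observed and still carry most of the steady-state mass. Hence no procedure can *announce* that the steady state has been reached. Our rule reaches it without ever being able to tell that it has.

## 6 Algorithmic implications

### 6.1 Policy gradient

Let $\hat g_t$ be $\nabla_\theta\log\pi(s_t,a_t;\theta)$ times the return in the rest of the current episode. Set it to zero at null and terminal states. The steady-state policy gradient theorem [1, Theorem 5] says that the mean of this quantity under $\bar\rho$ is $\nabla J_{epi}/\mu$, where $J_{epi}$ is the expected episode return.

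On a task with horizon $H$, Theorem 1 therefore gives
$$\mathbb E[\hat g_t]=u\,\nabla J_{epi}(\theta)\quad\text{for all }t\ge cH,\qquad\text{where }\ \frac{1-\delta}{\mu}\le u\le\frac1\mu .$$
A batch taken at one time step from any number of rollouts thus has exactly the right mean direction.

After a policy update, each rollout can finish its episode and restart the rule with an empty record. The identity then holds for the new policy from $(c+1)H$ steps after the update.

### 6.2 Running the rule

Evaluating (4) directly would visit every sub-multiset of the record. The rule needs only a coin with bias (3), however, and that is much cheaper to obtain.

**Theorem 5.** *For fixed rational $\delta$, the decision of the universal rule at time $t$ can be sampled exactly with an expected number of arithmetic operations polynomial in $t$.*

*Proof idea:* Deleting entries in random order gives bounded unbiased estimates of $\Lambda$ and $\Gamma$. Proposition 1 turns them into exact coins. See A.8. ∎

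## 7 Discussions

The closest earlier work is that of Asmussen, Glynn and Thorisson [2]. They generate stationary regenerative processes from information on the cycle length, and show that some such information is needed to detect stationarity. Lovász and Winkler [4] and Propp and Wilson [5] sample exactly from an unknown chain on a known finite state space, stopping at a random time. Glynn and Heidelberger [11] study the bias caused by stopping simulations at a fixed time. In RL, the null state is due to Huang [1], and Bharthulwar, Tao and Su [3] study staggered resets experimentally.

Two of our methods come from the literature on exact simulation and estimation. Specifying a randomized procedure by inequalities between symmetric coefficients is the approach of Nacu and Peres [6], expressed through reverse martingales in [7]. Lemma 1 adapts it to samples that take time to observe. Our lower bounds start from the classical fact that a finite sample can estimate only polynomials without bias [10].

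The proofs use only that episodes are i.i.d. They therefore apply to any positive recurrent Markov chain that can be paused at one state, with excursions from that state as episodes.

The results have limits. The policy is fixed during the burn-in. Exactness concerns each step and the episode containing it, so successive steps remain dependent. The lower bounds in Section 5 assume that episodes cannot be aborted. Finally, we have run no experiments and have not optimized lower-order constants: $\delta=1/2$ gives $c=57$.

## Appendix A: Complete Proofs

### A.1 Lemma 1

The ratio (3) lies in $[0,1]$ because $F_{t-1}\le F_t\le\bar F_t$.

Draw all episodes in advance. Let $\beta_m$ be the start time of episode $m+1$, possibly infinite. Let $\bar\beta_m=\beta_{m-1}+T_m$, with $\bar\beta_0=0$, be the time at which the agent becomes free to start it. We show by induction on $m$ that
$$\mathbb P[\beta_m\le t\mid n_m=n]=F_t(n).$$

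Given $n_m=n$ with $m\ge1$, the length $T_m$ is a uniformly chosen entry of $n$. Also, $T_m$ is independent of $(n_{m-1},\beta_{m-1})$. The induction hypothesis therefore gives $\mathbb P[\bar\beta_m\le t\mid n_m=n]=\bar F_t(n)$. For $m=0$ this holds by definition.

Now use induction on $t$. Given $n_m=n$, the event $\bar\beta_m\le t\le\beta_m$ has probability $\bar F_t(n)-F_{t-1}(n)$. Multiplying by (3) gives $\mathbb P[\beta_m=t\mid n_m=n]=F_t(n)-F_{t-1}(n)$, which completes both inductions. Taking expectations and summing over $m$ gives $u_t$. ∎

### A.2 Lemma 2

Let $P_n(z)=\prod_i(1-T_iz)$. On $[0,1/L]$ we have $(1-Sz)^+\le P_n(z)\le e^{-Sz}$. Hence
$$\frac{m+1}{2S}\le\Lambda^*(n)\le\frac{m+1}{S}\le2 .\tag{6}$$

Let $n$ be balanced, so that $m\ge k$. Number its entries so that $T_1=L$, and let $L'$ be the maximum of $n-1$. Put
$$\eta(n)=\int_{1/L}^{1/L'}P_{n-1}(z)\,dz,\qquad \lambda=\gamma/4=8k^2e^{-k}\le1/8 .$$
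Since $x^2e^{-x}$ decreases for $x\ge k$,
$$0\le\eta(n)\le\frac{e^{1-S/L}}{S-L}\le\frac\lambda2\cdot\frac{L^2}{S^3}.\tag{7}$$

Deleting an entry $i\ne1$ leaves the maximum unchanged, so
$$\Lambda^*(n-i)=m\int_0^{1/L}P_{n-i}(z)\,dz+m\,\eta(n)\mathbf 1\{i=1\}.$$
We have $\sum_iT_iP_{n-i}=-P_n'$ and $\sum_iP_{n-i}=mP_n-zP_n'$. Integrate these identities, using $P_n(0)=1$ and $P_n(1/L)=0$, to get
$$\operatorname{avg}_iT_i\Lambda^*(n-i)=1+L\eta(n),\qquad K\Lambda^*(n)=\Lambda^*(n)+\eta(n).\tag{8}$$

Define $G=mL^2/S^3$ on nonempty records. By (6), $G\le2\Lambda^*$. At a balanced record, drop the term $i=1$ from $KG$ and use $(1-x)^{-3}\ge1+3x$. This gives
$$KG\ge\frac{L^2}{S^3}\cdot\frac{m-1}{m}\Big(m+2-\frac3k\Big)\ge\frac{L^2}{S^3}\Big(m+1-\frac5k\Big)\ge G+\frac{L^2}{2S^3}.$$
Together with (7) and (8), it follows that at balanced records
$$K\Lambda^*\ge\Lambda^*,\qquad K(\Lambda^*-\lambda G)\le\Lambda^*-\lambda G .\tag{9}$$

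We claim that every nonempty record satisfies
$$\Lambda^*\le\Lambda,\qquad(1-2\lambda)\Lambda\le\Lambda^*-\lambda G .$$
At unbalanced records this follows from $\Lambda=\Lambda^*$ and $G\le2\Lambda^*$. At balanced records it follows from $\Lambda=K\Lambda$, induction on $m$, and (9).

By the claim and (8), every balanced record has
$$1\le w\le\frac{1+L\eta}{1-2\lambda}\le\frac{1+\lambda}{1-2\lambda}\le1+4\lambda=1+\gamma .$$
The lower bound on $\Lambda$ follows from the claim and (6). The bounds $\Lambda\le2$ and $0\le\Gamma\le\gamma m$ follow from (4) by induction. ∎

### A.3 Lemma 3

**Step 1: an integral formula.** Let $\Phi(z)=\mathbb P[V>z]$. For balanced $n$ and real $\sigma\ge S$ and $t>0$, write $z=(\sigma-x)/t$ and define
$$B(n;\sigma,t)=\operatorname{avg}_i\int_0^{T_i}\Big[\Lambda(n-i)\Phi(z)-\frac{\Gamma(n-i)}{t}\psi'(z)\Big]dx-(w(n)-1)\,\psi(\sigma/t).$$
At $n$ we have $K\Lambda=\Lambda$ and $K\Gamma-\Gamma=1-w$. Since $\partial_\sigma\chi(t,\sigma)=-\Phi(\sigma/t)$, it follows that $A_t(n)=B(n;S,t)$. In particular, for balanced $n$,
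$$A_t(n)=1\ \text{ if }S\le v_0t,\qquad A_t(n)=0\ \text{ if }S-L\ge v_1t .\tag{10}$$

**Step 2: two derivatives.** The function $B$ is continuously differentiable in $(\sigma,t)$, because its integrals are differences of values of $\chi$ and $\psi$. We differentiate it in either of the directions $(0,1)$ and $(-1,-1)$. In these directions $z$ changes at rates $-z/t$ and $-(1-z)/t$ respectively. Put
$$D(n;\sigma,t)=\frac1t\operatorname{avg}_i\Lambda(n-i)\,\big|\{x\in[0,T_i]:z\in[v_0,v_1]\}\big|,$$
where $|\cdot|$ is Lebesgue measure. We treat the three terms of $B$ in turn.

*The $\Lambda$-term.* Call its derivative $M$. On $(v_0,v_1)$ we have $\Phi'=-2/\delta^2$ and $\min(z,1-z)\ge3\delta/4$. Hence $M\ge\frac{3}{2\delta}D\ge3D$.

*The $\Gamma$-term.* Only points with $z\in J$ contribute. There $t\ge\sigma-x\ge S-T_i$, so Lemma 2 gives $\Gamma(n-i)/t\le2\gamma\Lambda(n-i)$. The derivative therefore has absolute value at most
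$$2\gamma\,(4/\Delta^2+2/\Delta)\,D\le12\gamma D/\Delta^2 .$$

*The last term.* Its derivative vanishes unless $\sigma/t\in J$, and then has absolute value at most $2\gamma/(\Delta t)$. In that case $t\ge T_i$, so every $x\in[0,\Delta T_i]$ has $z\in[v_0,v_1]$. Thus $D\ge\Delta w(n)/t\ge\Delta/t$, and the derivative has absolute value at most $2\gamma D/\Delta^2$.

Since $14\gamma\le\Delta^2$, the derivative $\dot B$ in either direction satisfies
$$\tfrac23M\le\dot B\le\tfrac43M,\qquad M\ge3D\ge0 .\tag{11}$$

**Step 3: $F$ is a schedule.** Call $(t,n)$ *open* if $t-S\ge\delta\kappa L$. This condition fails for $t<0$ and persists as $t$ grows.

In the third case of (5) we have $\delta t>t-S\ge\delta\kappa L$ and $S>t/2$. Therefore
$$S>(k+1)L ,\tag{12}$$
so $n$ and every $n-j$ are balanced.

It follows that at open pairs $F_t(n)=1$ for unbalanced $n$. By (10), at open pairs $F_t(n)=A_t(n)$ for balanced $n$. By (10) and (11), $A_t(n)$ is nondecreasing in $t$, from $0$ to $1$. So $F$ is a schedule.

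**Step 4: feasibility.** There is nothing to prove for $n=\emptyset$ or in the first case of (5). If $(t,n)$ is open, then so is each $(t-T_j,n-j)$. In the second case of (5) we also have $S-T_j\le v_0(t-T_j)$, so $\bar F_t(n)=1$.

Consider the third case. By (12) and Step 3,
$$\bar F_t(n)=\operatorname{avg}_jB(n-j;S-T_j,t-T_j).$$
We compare both $F_t(n)$ and $\bar F_t(n)$ with $\operatorname{avg}_jB(n-j;S,t)$.

Each $n-i$ is balanced, so exchanging the two averages gives $Kw(n)=\operatorname{avg}_iT_i\,K\Lambda(n-i)=w(n)$. Exchanging them in $B$ as well, and applying (4) at each $n-i$, gives
$$\operatorname{avg}_jB(n-j;S,t)=A_t(n)-R,$$
where
$$R=\frac1t\operatorname{avg}_i\,(w(n-i)-1)\int_0^{T_i}\Big|\psi'\Big(\frac{S-x}{t}\Big)\Big|dx .$$
Let $I_i=\{x\in[0,T_i]:(S-x)/t\in J\}$. By Lemma 2,
$$0\le R\le\frac{2\gamma}{\Delta t}\operatorname{avg}_i|I_i| .$$

Next move from $(S,t)$ to $(S-T_j,t-T_j)$ in the direction $(-1,-1)$. The average gain of the $\Lambda$-term is
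$$W=\operatorname{avg}_j\int_0^{T_j}M(n-j;S-y,t-y)\,dy .$$
Let $x\in I_i$, $z=(S-x)/t$ and $0\le y\le\Delta T_j$. Since $y\le\Delta t$ and $1-z\le1/2$,
$$\frac{S-x-y}{t-y}=z-\frac{y(1-z)}{t-y}\in[z-\Delta,z]\subset[v_0,v_1].$$
Using $M\ge3D$, we obtain
$$W\ge\frac{3\Delta}{t}\operatorname{avg}_{i\ne j}T_j\Lambda(n-i-j)|I_i|=\frac{3\Delta}t\operatorname{avg}_iw(n-i)|I_i|\ge21R .$$
By (11), $\bar F_t(n)-F_t(n)$ lies between $\frac23W-R$ and $\frac43W-R$. Hence
$$0\le W/2\le\bar F_t(n)-F_t(n)\le2W .\tag{13}$$
This proves feasibility. ∎

### A.4 Theorem 1

Put $t_0=H(1+\delta\kappa)/(1-v_1)$, and note that $t_0\ge\kappa H$. Let $t\ge t_0$ be an integer and let $n$ have $L\le H$.

If $n$ is balanced, then $F_t(n)=A_t(n)$. At open pairs this was shown in A.3. At other pairs, $S-L>t-(1+\delta\kappa)H\ge v_1t$, so both sides vanish by (10).

If $n$ is unbalanced, then $S\le kH\le v_0t$ and $t-S\ge\delta t\ge\delta\kappa L$. So $F_t(n)=1$. Moreover, $\Psi_{t+1}-\Psi_t=\bar v\Lambda$ at $n$ and at each $n-i$, because all these records have sum at most $v_0t$.

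Put $f=\Psi_{t+1}-\Psi_t-\bar v\Lambda$. For every nonempty $n$ with $L\le H$,
$$F_{t+1}(n)-F_t(n)=Kf(n)-f(n).$$
At balanced records this holds because $K\Lambda=\Lambda$. At the others, both sides are zero.

For $m\ge kH$, the record $n_m$ is always balanced. By (2), $\mathbb E[\Lambda(n_{m-1})]$ has the same value $\ell$ for all such $m$. By exchangeability and Lemma 2,
$$\mu\ell=\mathbb E[T_m\Lambda(n_{m-1})]=\mathbb E[w(n_m)]\ge1 .$$

The empty record contributes nothing to $u_{t+1}$, and $f(\emptyset)=0$. Both $\Psi_t$ and $\Psi_{t+1}$ vanish on records with more than $t+1$ entries. Lemma 1 and (2) therefore give
$$u_{t+1}=\sum_{m\ge1}\big(\mathbb E[f(n_{m-1})]-\mathbb E[f(n_m)]\big)=\bar v\ell .$$

Now let $t\ge cH$, so that $t\ge t_0+H$. Then $u_{t-r}=\bar v\ell$ for all $0\le r<H$. By (1), $\mathrm{err}(t)=0$ and $1-\mathrm{idle}(t)=\bar v\ell\mu\ge1-\delta$. ∎

### A.5 Theorem 2

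Put $g=\lfloor t/2c\rfloor$ and $h=2g$. Both bounds are trivial if $\tau(g)>1/2$. Otherwise $g\ge1$, because $\tau(0)=1$, and so $ch\le t\le4cg$.

For the analysis, run a second rollout with the same episodes and coins. In it, each episode occupies only its first $\min(T,h)$ steps and is recorded with that length. By Theorem 1, this rollout is idle at time $t$ with probability at most $\delta$. Given that it is not idle, its sample has law $\bar\rho(\cdot\mid r<h)$, which is at distance $\tau(h)$ from $\bar\rho$.

The two samples agree unless the second rollout starts an episode with $T>h$ by time $t$. Let $p$ be the probability of this event, and let $N$ be the number of episodes that the second rollout starts by time $t$. The event $N\ge i$ is independent of episode $i$. Hence
$$p\le\mathbb E[N]\,\mathbb P[T>h],\qquad\mathbb E[N]\,\mathbb E[\min(T,h)]\le t+h .$$
We have $\mathbb E[\min(T,h)]=\mu(1-\tau(h))\ge\mu/2$ and $g\,\mathbb P[T>h]\le\mu\tau(g)$. Thus
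$$p\le(8c+4)\tau(g)\le10c\,\tau(g),$$
which proves the bound on $\mathrm{idle}(t)$.

If two laws satisfy $Q(E)\ge P(E)>0$, then every $C\subset E$ has $Q(C\mid E)-P(C\mid E)\le(Q(C)-P(C))/Q(E)$. So conditioning on $E$ multiplies their distance by at most $1/\max(P(E),Q(E))$. For the event of not being idle, this factor is at most $2$. Therefore
$$\mathrm{err}(t)\le\tau(h)+2p\le21c\,\tau(g).$$
This also holds when $\mathrm{idle}(t)=1$, since then $p\ge1/2$.

The last assertion follows from Proposition 3 and the monotonicity of $\tau$. ∎

### A.6 Theorem 3

The bound is trivial for $H=1$, so fix $H\ge2$. Consider the task with two possible episodes: one of length $H$ with probability $q$, and one of length $1$ with probability $1-q$. All their states are distinct, so the state reveals the age. Use the same short episode for every $H$, and call the case $q=0$ the *unit task*.

For a word $\omega$ over $\{1,H\}$, let $b_t(\omega)\ge0$ be the probability that the rule starts episode $|\omega|+1$ at time $t$ when the preceding lengths are $\omega$. This number does not depend on $q$. It is zero if the letters of $\omega$ sum to more than $t$. Thus
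$$u_t(q)=\sum_\omega b_t(\omega)\,(1-q)^{\#_1(\omega)}q^{\#_H(\omega)}$$
is a polynomial of degree at most $t$.

Put $d=f(H)-H+1$. For $0<q<1$, exactness at time $f(H)$ gives $d\ge0$ and $u_t(q)=u_d(q)$ for $d\le t\le f(H)$. Hence $\deg u_t\le d$ for all $t\le f(H)$.

At such a time, a contributing word that contains the letter $H$ has at most $t-H+1\le d$ letters. If some word $1^m$ with $m>d$ contributed, the longest one would give $u_t$ degree $m>d$. So $b_t(1^m)=0$ for all $m>d$ and $t\le f(H)$.

On the unit task, the rule therefore almost surely starts at most $d+1$ episodes at times $0,\dots,f(H)$. At least $H-1$ of these steps are idle. Their expected number is at most $f(1)+\delta(f(H)+1)$, which gives the bound. ∎

### A.7 Theorem 4

*Upper bound.* Put $b=\lceil\ln(1/\delta)\rceil$. Run trial episodes back to back, as long as their start times are at most $bH$. When a trial ends, accept it with probability $T/H$.

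Let the first accepted trial have start time $X$ and length $T$. End the trials and draw $U$ uniformly from $\{0,\dots,T-1\}$. Idle until time $X+H+U$, then run episodes back to back forever. If no trial is accepted, idle forever.

The full list of trials has total length greater than $bH$. So the probability of no acceptance is $\mathbb E\big[\prod_i(1-T_i/H)\big]\le e^{-b}\le\delta$.

Given acceptance and $X$, we have $\mathbb P[U=r]=\mathbb P[T>r]/\mu$. With $\varphi(z)=\mathbb E[z^T]$, the start probabilities from time $X+H$ on have generating function
$$\frac{1-\varphi(z)}{\mu(1-z)}\cdot\frac1{1-\varphi(z)}=\frac1{\mu(1-z)} .$$
Hence $u_t=\mathbb P[\text{acceptance}]/\mu$ for all $t\ge(b+1)H$, and (1) gives the claim.

*Lower bound.* Put $g=\lfloor H/2\rfloor$. Take two possible episodes, of lengths $2g$ and $g$, with probabilities $q$ and $1-q$. As in A.6, $u_t(q)$ is a polynomial, now of degree at most $t/g$.

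If $\mathrm{err}(t)=0$, then $\mathrm{idle}(t)=1-g(1+q)u_t(q)$. The right side is a polynomial that lies in $[0,\delta]$ on $[0,1]$ and equals $1$ at $q=-1$. Proposition 2 gives $1\le\delta\,6^{t/g+1}$. ∎

### A.8 Theorem 5

In the first case of (5) the rule idles. In the second case $F_t(n)=\bar F_t(n)=1$, so a free agent starts an episode. In the third case it must start with probability $X/(X+Y)$, where
$$X=F_t(n)-F_{t-1}(n),\qquad Y=\bar F_t(n)-F_t(n).$$
Constants below may depend on $\delta$.

*Bounded unbiased estimates.* Delete uniformly random entries from a record until it is unbalanced. By (4), the value of $\Lambda^*$ at the final record is an unbiased estimate of $\Lambda$ at the initial one, and it lies in $[0,2]$. It is computed by expanding and integrating one polynomial.

Choosing a random entry first gives an unbiased estimate of $w$. Summing such estimates of $w-1$ over the balanced records on a deletion path gives one of $\Gamma$. Both $X$ and $Y$ are explicit linear combinations of values of $\Lambda$ and $\Gamma$. So they have unbiased estimates, computable in polynomial time, of absolute value at most a known $U=O(t^2)$.

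*A gap above zero.* By (13), $Y$ is within a factor $2$ of $W$. Likewise, by (11), $X$ is within a factor $2$ of the increase of the $\Lambda$-term of $B(n;S,\cdot)$. This increase is taken over $[t-1,t]$ if $(t-1,n)$ is open, and over $(0,t]$ otherwise.

Each of these two comparison quantities is an average of at most $t^2$ products. One factor of each product is a value of $\Lambda$, which lies in $[1/t,2]$. The other is a nonnegative number obtained by adding and subtracting at most four values of
$$\chi(t',\sigma)=\frac{\big((v_1t'-\sigma)^+\big)^2-\big((v_0t'-\sigma)^+\big)^2}{6\Delta t'} .$$
The arguments are integers, with at most two distinct values $1\le t'\le t$. Since $\delta$ is rational, this second factor is either zero or $\Omega(t^{-2})$. Thus each of $X$ and $Y$ is either zero or $\Omega(t^{-5})$, and we can decide which. If one of them is zero, the decision is immediate.

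*Sampling.* Otherwise, the estimate of $X$ yields a coin of bias $(1-X/U)/2$. Proposition 1, with $\epsilon=\Omega(t^{-7})$, doubles this bias. Taking the complement gives a coin of bias $X/U$. We obtain a coin of bias $Y/U$ in the same way.

Now run the Bernoulli race of [9]: pick one of the two coins uniformly, flip it, and repeat until a head appears. The first coin wins with probability $X/(X+Y)$. The expected number of rounds is $2U/(X+Y)$, which is polynomial in $t$. ∎
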